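# Learning from Incomplete Data with Sublinearly Many Imputations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many imputations are needed when a kernel machine and a distribution over missing values are optimized jointly. Dick, Haider, and Scheffer (2008) proved that $n+2$ imputations suffice for $n$ examples. We show that the exact worst-case number is $n+1$, and then determine what can be achieved with far fewer. If the examples are imputed and penalized row by row, then for every kernel and every integer $m$, about $n^{1/m}$ imputations approach the optimum to within the factor $\rho_m=(1+\sqrt{4m-3})/2$. Both the exponent and the factor are optimal. In particular, about $\sqrt n$ imputations achieve the golden ratio, and $o(n)$ imputations cannot guarantee more. Polylogarithmically many imputations nearly preserve the regularized empirical risk, at the price of a logarithmic factor in the penalty on imputations.

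## 1. Introduction

When training examples lack some of their attributes, the missing values can be learned together with the predictor. The method of *weighted infinite imputations* (Dick et al., 2008) averages the kernel matrix over a distribution of completions of the data and optimizes this distribution. Each completion in its support adds a full copy of the training set to the model, so the size of the support governs the cost of storage and prediction.

We ask how small the support can be made. Three lines of earlier work bear on this question.

The first line counts dimensions. Micchelli and Pontil (2005) show that an optimal convex combination of kernels needs at most $n+2$ terms, and Argyriou et al. (2005) obtain $n+1$. Theorem 1 of Dick et al. (2008) gives $n+2$ for imputations, in the presence of a regularizer on the distribution. Bounds of this type remain in use (Kang & Xu, 2025).

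The second line subsamples a solution or builds one greedily. It includes Maurey's empirical method (Pisier, 1981), the Frank–Wolfe algorithm (Clarkson, 2010), and the sharp approximate Carathéodory theorem of Tinarrage (2026). For the squared loss, a normalized kernel, and ridge parameter $\eta$, sampling $N$ imputations gives a relative error of at most $n/(\eta N)$. For bounded $\eta$, this again calls for linearly many imputations.

The third line comes from data streams. There, the coordinates of a vector are subsampled at geometrically decreasing rates and then added up (Indyk & Woodruff, 2005; Verbin & Zhang, 2012; Clarkson & Woodruff, 2015). For several $\ell_1$-type problems, this yields sketches of size about $n^{1/m}$ and distortion $O(m)$ (Andoni et al., 2009; Li et al., 2021). We borrow this multi-level layout. Our setting requires a different analysis, because all $n$ predictions have to be matched and we seek the exact constant.

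The first two lines treat imputations as an arbitrary family of kernels, for which linearly many terms are unavoidable. We use the fact that rows of different imputations can be recombined. Our main result, Theorem 2, superposes the predictors that belong to many imputations and lets each example choose its own completion. Together with a matching lower bound, it shows that the worst-case approximation factor is a step function of the exponent of the budget. The following table omits logarithmic factors in $n$ and in a condition number from the lower end of each range.

| Number of imputations | Worst-case factor |
|---|---|
| $n+1$ | $1$ |
| $n^{1/2}\ll N\ll n$ | $(1+\sqrt5)/2$ |
| $n^{1/3}\ll N\ll n^{1/2}$ | $2$ |
| $n^{1/m}\ll N\ll n^{1/(m-1)}$ | $(1+\sqrt{4m-3})/2$ |

Section 2 fixes the setting, and Section 3 rewrites solutions as ensembles. Section 4 proves the upper bounds, which Section 5 applies to standard learners. Section 6 gives the lower bounds, and Section 7 concludes.

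## 2. Problem Setting

We are given $n$ partially observed instances in $\mathbb R^d$ with targets $y_i$. An *imputation* is a matrix $\omega\in\mathbb R^{n\times d}$, with rows $\omega_i$, that agrees with the observed values. Imputations range over a nonempty compact set $\Omega$.

Let $k$ be a continuous positive semi-definite kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. The loss $l(y_i,\cdot)$ and the regularizer $Q:\Omega\to\mathbb R$ are continuous and nonnegative. For a probability measure $p$ on $\Omega$, put
$$K(p)_{ij}=\int k(\omega_i,\omega_j)\,dp(\omega),\qquad Q(p)=\int Q(\omega)\,dp(\omega).$$
This integral form of $Q(p)$ is the one used in the proof of Dick et al. (2008).

**Optimization Problem 1 (Unrestricted imputations).** *Given $\eta,\gamma>0$, over $c\in\mathbb R^n$ and $p$, minimize $J(c,p)=R(c,p)+\gamma Q(p)$, where*
$$R(c,p)=\sum_{i=1}^n l\big(y_i,(K(p)c)_i\big)+\eta\langle c,K(p)c\rangle .$$

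**Optimization Problem 2 (Budget of $N$ imputations).** *Minimize $J(c,p)$ subject to $p$ being supported on at most $N$ imputations.*

We write $J^*$ and $J_N$ for the two optimal values.

**Definition 1 (Row-wise problem).** *A problem is* row-wise *if $\Omega=\Omega_1\times\dots\times\Omega_n$ and $Q(\omega)=\sum_i q_i(\omega_i)$ with continuous $q_i\ge0$. It is* connected *if, in addition, all sublevel sets of every $q_i$ on $\Omega_i$ are connected.*

Section 5 shows that the learners of Dick et al. have both properties when each missing value ranges over an interval. We write $\kappa=\max_{i,\omega}\|\phi(\omega_i)\|$ and $Q_{\max}=\max_\omega Q(\omega)$. The letter $C$ denotes absolute constants, and $x_+=\max(x,0)$.

## 3. Solutions as Ensembles

It is convenient to give every imputation a predictor of its own, in the spirit of the feature space view of kernel learning (Micchelli & Pontil, 2007). An *ensemble* is a finite family of *members* $(w_s,f_s,\omega^s)$ with $w_s>0$, $f_s\in\mathcal H$, and $\omega^s\in\Omega$. Its *mass* is $\sum_s w_s$. Its *predictions*, *energy*, and *cost* are
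$$u_i=\sum_s w_sf_s(\omega^s_i),\qquad E=\sum_s w_s\|f_s\|^2,\qquad \sum_s w_sQ(\omega^s).$$

**Lemma 1.**

*(a) For every $(c,p)$ there is an ensemble of mass one with predictions $K(p)c$, energy $\langle c,K(p)c\rangle$, and cost $Q(p)$. It has at most $\min(n+2,|\operatorname{supp}p|)$ members.*

*(b) For every ensemble of mass one, and $p=\sum_s w_s\delta_{\omega^s}$, there is a $c$ with $K(p)c=u$ and $\langle c,K(p)c\rangle\le E$.*

*Proof.* (a) As in Dick et al., Carathéodory's theorem in $\mathbb R^{n+1}$ replaces $p$ by a measure $\sum_s w_s\delta_{\omega^s}$ on at most $n+2$ points of its support, without changing $(K(p)c,Q(p))$. Take $f_s=\sum_j c_j\phi(\omega_j^s)$.

(b) Equip tuples of functions with the inner product $\sum_s w_s\langle f_s,g_s\rangle$. The tuples $\Phi_i=(\phi(\omega_i^s))_s$ have Gram matrix $K(p)$, and $u_i$ is the inner product of $(f_s)_s$ with $\Phi_i$. Let $\sum_i c_i\Phi_i$ be the orthogonal projection of $(f_s)_s$ onto their span. Projecting preserves the $u_i$ and does not increase the norm. ∎

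In a row-wise problem, fix a minimizer $o_i$ of $q_i$, called the *default* of row $i$. The *mean* of an ensemble, and the *shift* and *cost* of row $i$, are
$$F=\sum_s w_sf_s,\qquad S_i=\sum_s w_s\big(f_s(\omega_i^s)-f_s(o_i)\big),\qquad Q_i=\sum_s w_sq_i(\omega^s_i).$$
The predictions decompose as
$$u_i=F(o_i)+S_i. \tag{1}$$

## 4. Reducing the Number of Imputations

We first settle the exact case. We then compress ensembles with equal weights, and finally derive the main theorem.

### 4.1. Optimal Solution with $n+1$ Imputations

The following upper bound carries the count of Argyriou et al. (2005) over to Optimization Problem 1. It needs neither convexity nor duality.

**Theorem 1.** *Optimization Problem 1 has an optimal solution supported on at most $n+1$ imputations. For every $n$, there is a row-wise ridge regression problem in which no optimal solution uses fewer.*

*Proof.* The pairs $(K(p),Q(p))$ form a compact set. In the variable $z=K(p)^{1/2}c$, the objective is $\sum_i l(y_i,(K(p)^{1/2}z)_i)+\eta\|z\|^2+\gamma Q(p)$. This is continuous, and coercive in $z\in\mathbb R^n$. It therefore has a minimizer, whose $z$ necessarily lies in the range of $K(p)^{1/2}$. Hence an optimal solution exists.

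Take its ensemble and vary only the weights, keeping the mass and the $n$ predictions fixed. The objective is linear on this polytope, and an optimal vertex has at most $n+1$ nonzero weights. Lemma 1(b) turns this vertex into a solution.

For the second claim, take the linear kernel on $\mathbb R^n$, the squared loss, $\Omega_i=\{0,e_i\}$, $q_i(x)=\|x\|^2$, and $\eta=\gamma=1$. Choose $y_i\in(1,2)$ such that $1,y_1,\dots,y_n$ are linearly independent over $\mathbb Q$. With $\pi_i=p(\omega_i=e_i)$,
$$\min_c J(c,p)=\sum_i\Big(\frac{y_i^2}{1+\pi_i}+\pi_i\Big),$$
so $p$ is optimal exactly when $\pi_i=y_i-1$ for all $i$. If $p$ has finite support, the rationally independent numbers $1,\pi_1,\dots,\pi_n$ are subset sums of its weights. There must then be at least $n+1$ weights. ∎

Without row-wise structure, even a rough approximation can require $n$ imputations. Let $\Omega=\{e_se_s^\top: s\le n\}$, with the linear kernel, squared loss, $y_i=1$, $Q=0$, and $\eta=n^{-3}$. The uniform distribution shows that $J^*\le1/n$. With fewer than $n$ imputations some row is always zero, so $J_{n-1}\ge 1$.

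### 4.2. Randomized Superposition

We will replace many predictors by a few random sums of them. A row that benefits from one summand is then disturbed by the others. The next lemma shows that a one-sided bound on these disturbances is enough to retain the benefit, even after truncation.

**Lemma 2.** *Let $0<\varepsilon\le1/20$, $T=21/\varepsilon^3$, $0<\theta\le1/2$, and $x>0$. Let $X_t\le4x/\varepsilon$ be finitely many real numbers, and let $\xi_t$ be independent Bernoulli variables with mean $\theta$. Then $Y=x+\sum_t(\xi_t-\theta)X_t$ satisfies*
$$\mathbb E\min(Y_+,Tx)\ge(1-2\varepsilon)x .$$

*Proof.* Assume $x=1$. Let $\tau$ be the smallest number with $\tau\ge4/\varepsilon$ and
$$\theta\sum_t\min(X_t^2,\tau^2)\le\varepsilon\tau^2. \tag{2}$$
Put $V=\{t:X_t<-\tau\}$, so that $|X_t|\le\tau$ outside $V$. Define
$$Z=\sum_{t\notin V}(\xi_t-\theta)X_t,\qquad \sigma^2=\mathbb EZ^2,\qquad \Delta=\theta|V|\tau,\qquad Y_0=1+\Delta+Z .$$
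By (2), $\theta|V|\le\varepsilon$ and $\sigma^2\le\varepsilon\tau^2$. Hence $\mathbb EY_0^2=(1+\Delta)^2+\sigma^2\le\tau^2$.

Let $\mu=\mathbb E(Y_0)_+\ge1+\Delta$. We claim that $\tau\le9\mu/\varepsilon$. This is clear if $\tau=4/\varepsilon$. Otherwise (2) is an equality, which gives $\varepsilon\tau^2\le2\sigma^2+\Delta\tau$. Since $\mathbb EZ^4\le3\sigma^4+\tau^2\sigma^2\le4\tau^2\sigma^2$, Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ yields
$$\mu\ge\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\sigma^2/(4\tau).$$
Thus $\varepsilon\tau^2\le 8\tau\mu+\tau\mu$, as claimed.

Using $\mu\ge1$ and $\min(v,T)\ge v-v^2/(4T)$, we obtain
$$\mathbb E\min((Y_0)_+,T)\ge\mathbb E\min\big((Y_0)_+/\mu,\,T\big)\ge1-\frac{\tau^2}{4T\mu^2}\ge1-\varepsilon .$$
The event that $\xi_t=0$ for all $t\in V$ has probability at least $1-\varepsilon$ and is independent of $Y_0$. On this event $Y\ge Y_0$, and the lemma follows. ∎

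**Lemma 3.** *Consider a row-wise problem with all $q_i(o_i)=0$, and an ensemble of $M$ members of equal weight. Let $m\ge1$ be an integer, $a\ge1$, $0<\varepsilon\le1/20$, and $B\ge2$ with $B^m\ge M$. Let signs $\sigma_i\in\{\pm1\}$ be given. Then there is an ensemble with at most $C(a+m)B\varepsilon^{-9}\log(n/\varepsilon)$ members, whose mass is between $1$ and $1+2\varepsilon$ times the original mass, such that for all $i$*
$$F'=F,\qquad \sigma_iS_i'\ge\sigma_iS_i,\qquad Q_i'\le(1+\varepsilon)aQ_i,\qquad E'\le(1+C\varepsilon)\Big(1+\frac{m-1}a\Big)E .$$

*Proof.* By homogeneity, let all weights equal one. Each row will sort the members into levels by how much it gains from them. Small gains are recovered by plain sampling. Large gains are rare, and are recovered from random sums.

*Step 1: best responses.* Fix a row $i$; we drop its index from the objects defined in this step. Put $v(x)=\sigma_i(\phi(x)-\phi(o_i))$. By compactness, we can choose $z_1,\dots,z_M\in\Omega_i$ that maximize
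$$G=\sum_s\langle f_s,v(z_s)\rangle\quad\text{subject to}\quad\sum_s q_i(z_s)\le Q_i .$$
Then $G\ge\sigma_iS_i$. Each *gain* $b_s=\langle f_s,v(z_s)\rangle$ is nonnegative, since $z_s$ could be replaced by $o_i$. If $G=0$, the row takes its default in all new members and needs no further attention. Assume $G>0$.

Call $s$ *efficient* if $b_s>0$ and
$$q_i(z_s)\le \frac{Q_ib_s}{\varepsilon G}. \tag{3}$$
The remaining indices have total gain at most $\varepsilon G$.

For an efficient $s$, put $X_{st}=\langle f_t,v(z_s)\rangle$ and $U_s=\{t:X_{st}>2b_s/\varepsilon\}$. We claim that
$$\sum_{t\in U_s}X_{st}\le G. \tag{4}$$
Otherwise, let $U\subseteq U_s$ be a minimal subset whose sum exceeds $G$. If $|U|=1$, then $|U|q_i(z_s)\le Q_i$. If $|U|\ge2$, minimality gives $|U|\le2(|U|-1)\le\varepsilon G/b_s$, and (3) again gives $|U|q_i(z_s)\le Q_i$. Imputing $z_s$ in the members in $U$ and $o_i$ elsewhere would thus be feasible and gain more than $G$. This proves (4).

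*Step 2: levels.* Let $T=21/\varepsilon^3$ and $A=2aT/\varepsilon^2$. Let $h$ be the largest $j\in\{1,\dots,m-1\}$ with $B^j\le M/A$, or $h=0$ if there is none. Either $h=m-1$ or $B^{h+1}>M/A$. In both cases,
$$B^{-h}\le AB/M. \tag{5}$$
For $1\le j\le h$, let $I_j$ be the set of efficient indices of the row with $B^{-j}<b_s/G\le B^{1-j}$. Then $|I_j|\le B^j$. Let $I_0$ contain the other efficient indices; these satisfy $b_s\le GB^{-h}$. Set
$$\theta_j=\frac{\varepsilon}{TB^j},\qquad L=\big\lceil 3T^2B\varepsilon^{-3}\ln(8n/\varepsilon)\big\rceil,\qquad L_0=\lceil aL\rceil .$$

*Step 3: construction.* Draw the following members independently. Their weights and functions are common to all rows.

- **Level 0** has $L_0$ members of weight $M/L_0$. Each draws $s$ uniformly and uses the function $f_s$. The row imputes $z_s$ if $s\in I_0$, and $o_i$ otherwise.
- **Level $j$**, for $1\le j\le h$, has $L$ members of weight $a/(\theta_jL)$. Each draws independent Bernoulli variables $\xi_1,\dots,\xi_M$ with mean $\theta_j$ and uses the function $a^{-1}\sum_t(\xi_t-\theta_j)f_t$. Put $Y_s=\sum_t(\xi_t-\theta_j)X_{st}$. The row imputes $z_s$ if $s$ is the only index in $I_j$ with $\xi_s=1$ and, moreover, $Y_s>0$. Otherwise it imputes $o_i$.

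The choices of the rows combine to valid imputations because $\Omega$ is a product. Level 0 has mass $M$, and the other levels have total mass
$$\sum_{j=1}^h a/\theta_j\le\frac{2aTM}{\varepsilon A}=\varepsilon M. \tag{6}$$

*Step 4: shifts and costs.* When the row imputes $z_s$, give it the *credit* $Mb_s/L_0$ at level 0, and $\min(Y_s,Tb_s)/(\theta_jL)$ at level $j$. In all other cases the credit is zero. The total credit is a lower bound on $\sigma_i$ times the new shift.

Let $j\ge1$ and $s\in I_j$, and condition on $\xi_s=1$. Note that $s\notin U_s$. By (4),
$$Y_s\ge b_s-\theta_j(b_s+G)+\sum_{t\notin U_s\cup\{s\}}(\xi_t-\theta_j)X_{st},$$
where $\theta_j(b_s+G)\le2\theta_jB^jb_s\le\varepsilon b_s$. Lemma 2 with $x=(1-\varepsilon)b_s$ shows that $\min((Y_s)_+,Tb_s)$ has conditional mean at least $(1-3\varepsilon)b_s$. Another index of $I_j$ is drawn with probability at most $\theta_jB^j=\varepsilon/T$. Discarding this event loses at most $\varepsilon b_s$.

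Level $j$ therefore has expected credit at least $(1-4\varepsilon)\sum_{I_j}b_s$ and expected cost at most $a\sum_{I_j}q_i(z_s)$. For level 0, the two expectations are $\sum_{I_0}b_s$ and $\sum_{I_0}q_i(z_s)$. In total, the expected credit is at least $(1-5\varepsilon)G\ge 3G/4$, and the expected cost is at most $aQ_i$.

By (3) and (5), the contribution of a single member is bounded as follows.

| | Credit | Cost |
|---|---|---|
| Level 0 | $2TBG/(\varepsilon^2L)$ | $2TBQ_i/(\varepsilon^3L)$ |
| Level $j\ge1$ | $T^2BG/(\varepsilon L)$ | $aTBQ_i/(\varepsilon^2L)$ |

With $\zeta=T^2B/(\varepsilon L)$, every credit thus lies in $[0,\zeta G]$ and every cost in $[0,\zeta aQ_i]$. By the multiplicative Chernoff bounds, each of the events "total credit below $(1-6\varepsilon)G$" and "total cost above $(1+\varepsilon)aQ_i$" has probability at most $\exp(-\varepsilon^2/(3\zeta))\le\varepsilon/(8n)$. With probability at least $1-\varepsilon/4$, neither event occurs for any row.

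*Step 5: mean and energy.* Let $\tilde F$ and $\tilde E$ be the mean and energy of the random ensemble. By independence and (6),
$$\mathbb E\tilde E\le\Big(1+\frac{h}a\Big)E,\qquad \mathbb E\tilde F=F,\qquad \mathbb E\|\tilde F-F\|^2\le\frac{ME}{L_0}+\sum_{j=1}^h\frac{E}{\theta_jL}\le\frac{2ME}{L}.$$
Multiply all functions by $\lambda=1/(1-6\varepsilon)$. Then add one member of weight $\varepsilon M$ with function $(F-\lambda\tilde F)/(\varepsilon M)$, in which every row takes its default. The mean is now exactly $F$. On the good event of Step 4, all shifts and costs are as required.

The new energy is $E'=\lambda^2\tilde E+\|F-\lambda\tilde F\|^2/(\varepsilon M)$. Since $\|F\|^2\le ME$,
$$\mathbb EE'\le\lambda^2\Big(1+\frac ha\Big)E+\frac{(\lambda-1)^2+2\lambda^2/L}{\varepsilon}\,E\le(1+C\varepsilon)\Big(1+\frac{m-1}a\Big)E .$$
By Markov's inequality, $E'\le(1+\varepsilon)\mathbb EE'$ with probability at least $\varepsilon/2$. This event meets the good event of Step 4. Any outcome in the intersection proves the lemma, with $L_0+hL+1$ members. ∎

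### 4.3. Solutions with Sublinear Support

**Theorem 2.** *Consider a row-wise problem and any pair $(c,p)$, and put $E=\langle c,K(p)c\rangle$. Let $m\ge1$ be an integer, $a\ge1$, and $\varepsilon,\delta\in(0,1)$. There is a pair $(c',p')$, with $p'$ supported on at most*
$$C(a+m)\,\varepsilon^{-9}\,n^{1/m}\log^3\frac{2amn}{\varepsilon\delta}$$
*imputations, such that*

1. $\langle c',K(p')c'\rangle\le(1+\varepsilon)\big(1+\frac{m-1}{a}\big)E$,
2. $Q(p')\le(1+\varepsilon)\,a\,Q(p)+\delta Q_{\max}$,
3. $\|K(p')c'-K(p)c\|_\infty\le\delta\kappa\sqrt E$.

*If the problem is connected, one can achieve $K(p')c'=K(p)c$.*

*Proof.* Because $a\ge1$, it suffices to prove the claim after subtracting the constant $q_i(o_i)\ge0$ from each $q_i$. Start from the ensemble of Lemma 1(a), and choose signs with $\sigma_iS_i=|S_i|$. Let $\varepsilon_0$ be a sufficiently small absolute multiple of $\varepsilon$.

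We first reduce to equal weights. Let $\ell=\lceil\log_2(2a(n+2)/(\varepsilon_0\delta))\rceil$. Round each $w_s$ up to the next multiple $\bar w_s\le1$ of $2^{-\ell}$, and multiply $f_s$ by $w_s/\bar w_s$. The mean and the shifts are unchanged, and the energy does not grow. The mass grows by at most $\varepsilon_0$, and the cost by at most $\delta Q_{\max}/(2a)$. Now split each member according to the binary digits of its weight. This gives at most $\ell+1$ groups, each consisting of at most $n+2$ members of equal weight.

Apply Lemma 3 to each group, with accuracy $\varepsilon_0$ and $B=2(n+2)^{1/m}$, and unite the results. The union has mass $W\in[1,(1+\varepsilon_0)(1+2\varepsilon_0)]$. Divide its weights by $W$ and multiply its functions by $W$. This preserves the mean and the shifts, multiplies the energy by $W$, and does not increase the cost.

We now have an ensemble $(w'_r,f'_r,\omega'^{\,r})_r$ of mass one, with mean $F$ and $\sigma_iS_i'\ge|S_i|$. Its energy and cost obey the bounds in 1 and 2. By (1), it remains to bring each shift back to $S_i$ without raising the cost. This can be done for each row separately, and it affects neither the mean nor the energy.

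If the problem is connected, so is the set
$$\prod_r\{x\in\Omega_i:q_i(x)\le q_i(\omega'^{\,r}_i)\}.$$
On this set, the shift of row $i$ is continuous and takes the values $0$ and $S_i'$. It therefore takes the value $S_i$.

In the general case, write $S_i=t_iS'_i$ with $t_i\in[0,1]$, and let $\ell'=\lceil\log_2(3\sqrt m/\delta)\rceil$. Split every member into $\ell'+1$ copies that carry the fractions $\frac12,\frac14,\dots,2^{-\ell'},2^{-\ell'}$ of its weight. Row $i$ selects fractions whose sum is within $2^{-\ell'}$ of $t_i$. It keeps its imputation in the corresponding copies and takes its default in the others. The remaining error is at most
$$2^{-\ell'}|S_i'|\le2^{-\ell'}\cdot2\kappa\sqrt{2mE}\le\delta\kappa\sqrt E .$$

The final ensemble has at most $(\ell+1)(\ell'+1)$ times the number of members in Lemma 3. Lemma 1(b) provides $(c',p')$. ∎

The factors $1+(m-1)/a$ and $a$ coincide when $a$ equals
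$$\rho_m=\frac{1+\sqrt{4m-3}}2,\qquad\text{the positive root of }\rho^2-\rho=m-1 .$$
To absorb the additive terms, assume $J^*>0$; otherwise a single imputation is optimal. Let $r=\kappa\sqrt{J^*/\eta}$, and suppose that the losses $l(y_i,\cdot)$ have Lipschitz constant $\mathrm{Lip}$ on $[-2r,2r]$. Every convex loss has such a constant. Define the *condition number*
$$\Lambda=2+\frac{n\,r\,\mathrm{Lip}+\gamma Q_{\max}}{J^*}.$$

**Corollary 1.** *Consider a row-wise problem with optimal solution $(c^*,p^*)$, and let $\varepsilon\in(0,1)$.*

*(a) For every integer $m\ge1$ and every $N\ge Cm\,\varepsilon^{-9}n^{1/m}\log^3(mn\Lambda/\varepsilon)$,*
$$J_N\le(1+2\varepsilon)\rho_mJ^*.$$

*(b) There is a pair $(c',p')$ with at most $C\varepsilon^{-10}\log^4(n\Lambda/\varepsilon)$ imputations such that*
$$R(c',p')\le R(c^*,p^*)+4\varepsilon J^*,\qquad \gamma Q(p')\le\frac{2\lceil\log_2 2n\rceil}{\varepsilon}\,\gamma Q(p^*)+\varepsilon J^* .$$

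*Proof.* Apply Theorem 2 to $(c^*,p^*)$ with $\delta=\varepsilon/\Lambda$. Since $E\le J^*/\eta$, the old predictions lie in $[-r,r]$ and move by at most $\delta r$. The change in loss and the term $\gamma\delta Q_{\max}$ together are at most $\varepsilon J^*$. For (a), take $a=\rho_m\le m$. For (b), take $m=\lceil\log_2 2n\rceil$ and $a=m/\varepsilon$. Then $n^{1/m}\le2$, and the energy grows by a factor of at most $(1+\varepsilon)^2\le1+3\varepsilon$. ∎

## 5. Example Learners

Dick et al. combine the support vector machine or kernel ridge regression with a Gaussian kernel and the regularizer
$$Q^{sq}(\omega)=\sum_i\|\phi(\omega_i)-\phi(\hat\omega_i)\|^2,$$
where $\hat\omega\in\Omega$ is a prior guess. Let each missing value range over a compact interval. The problem is then row-wise. It is also connected, because the sublevel sets of $q_i$ are intersections of a box with Euclidean balls. Theorem 2 therefore reproduces every training prediction exactly.

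The condition number is mild for both learners. We have $\kappa=1$ and $Q_{\max}\le2n$.

For the hinge loss, $\mathrm{Lip}=1$. The bound $|u_i|\le\sqrt E$ and the choice $c=0$, $p=\delta_{\hat\omega}$ give $\min(1/2,\eta/4)\le J^*\le n$. If the classifier has an offset and both classes occur, the optimal offset can be absorbed into the loss, and the same bounds hold.

For the squared loss with targets normalized to $\|y\|^2=n$, we have $\min_cR(c,p)=\eta\, y^\top(K(p)+\eta I)^{-1}y$. This gives $\eta n/(n+\eta)\le J^*\le n$, and $\mathrm{Lip}\le2\sqrt n+4r$.

In both cases, $\log\Lambda=O(\log(2+n+\gamma+1/\eta))$. The resulting number of imputations does not depend on the dimension, the bandwidth, or the pattern of missing values.

## 6. Worst-Case Evaluation

We now show that Corollary 1(a) is sharp. Both constructions use kernel ridge regression with $Q^{sq}$. They are built on the complete $B$-ary tree of depth $m$, for integers $B\ge2$ and $m\ge1$. This tree has $B^j$ nodes of depth $j$, and at most $2B^{j-1}$ nodes of smaller depth. Each leaf counts as lying below itself.

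### 6.1. Linear Kernel

**Theorem 3.** *There is a row-wise ridge regression problem with linear kernel, regularizer $Q^{sq}$, and at most $2B^m$ examples such that, for all $N\ge1$,*
$$J_N\ge(1-4N/B)\,\rho_{m+1}\,J^* .$$

*Proof.* Write $\rho=\rho_{m+1}$, so that $\rho^2-\rho=m$. Take one attribute per leaf and one example per node. Let $\alpha_\nu=B^{-1/2}$ for the root and $\alpha_\nu=1$ for all other nodes. For a node $\nu$ of depth $j$, set
$$\Omega_\nu=\{0\}\cup\{\alpha_\nu e_s: s\text{ a leaf below }\nu\},\qquad \hat\omega_\nu=0,\qquad y_\nu=\alpha_\nu B^{-j}.$$
Let $\eta=B^{-m-1}$ and $\gamma=\eta/\rho^2$.

To bound $J^*$, take one member of weight $B^{-m}$ for each leaf $s$. Its function is $e_s$. It imputes $\alpha_\nu e_s$ if $s$ lies below $\nu$, and $0$ otherwise. This ensemble has zero loss, energy $1$, and cost $m+1/B$. Hence
$$J^*\le(1+1/B)\,\eta\,(1+m/\rho^2). \tag{7}$$

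Now take a solution with at most $N$ imputations and its ensemble $(w_r,f_r,\omega^r)_r$. We may assume $N<B/4$. Say that $\nu$ *uses* the leaf $s$ if $\omega^r_\nu=\alpha_\nu e_s$ for some $r$. Call $\nu$ *clean* if no leaf below it is used by a node of smaller depth. The root is clean. Each node uses at most $N$ leaves, so at least $(1-2N/B)B^j$ nodes of depth $j$ are clean. Distinct clean nodes use disjoint sets of leaves.

Let $\pi_\nu$ be the total weight of the members with $\omega^r_\nu\ne0$, and let
$$E_\nu=\sum_r w_r\sum_{s\text{ used by }\nu}\langle f_r,e_s\rangle^2 .$$
By the Cauchy–Schwarz inequality, $u_\nu^2\le\alpha_\nu^2\pi_\nu E_\nu$. By disjointness,
$$J\ge\sum_{\nu\text{ clean}}\big[(y_\nu-u_\nu)^2+\eta E_\nu+\gamma\alpha_\nu^2\pi_\nu\big].$$

For the root, $\pi_\nu\le1$ shows that the bracket is at least
$$\min_u\big[(B^{-1/2}-u)^2+\eta Bu^2\big]=\frac{\eta}{1+\eta B}\ge(1-1/B)\eta .$$
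For a node of depth $j\ge1$, put $t=\sqrt{\eta\gamma}=\eta/\rho\le y_\nu/B$. By the inequality of arithmetic and geometric means, its bracket is at least
$$(y_\nu-u_\nu)^2+2t|u_\nu|\ge2ty_\nu-t^2\ge(1-1/B)\,\frac{2\eta}{\rho}B^{-j}.$$
Summing over the clean nodes gives
$$J_N\ge(1-1/B)(1-2N/B)\,\eta\,(1+2m/\rho).$$
Finally, $1+2m/\rho=2\rho-1=\rho\,(1+m/\rho^2)$. Comparison with (7) proves the theorem. ∎

Let $\Gamma(n,N)$ be the supremum of $J_N/J^*$ over row-wise problems with $n$ examples, $J^*>0$, and $\Lambda\le n^4$.

**Corollary 2.** *Fix $m\ge2$ and let $n\to\infty$. If $N/(n^{1/m}\log^3n)\to\infty$ and $N/n^{1/(m-1)}\to0$, then*
$$\Gamma(n,N)\to\frac{1+\sqrt{4m-3}}{2}.$$
*Moreover, $\Gamma(n,N)=\Theta\big(\sqrt{\log n/\log N}\big)$ for large $n$, uniformly over $\log^{10}n\le N\le n$.*

*Proof.* Whenever $2B^m\le n$, the problem of Theorem 3 can be padded to $n$ examples by complete rows $0$ with target $0$. It has $\kappa=1$, $\eta\ge n^{-2}$, and $Q_{\max}\le n$. Inequality (7) and the bound for the root, which holds for every ensemble of mass one, give $\eta/2\le J^*\le3\eta$. Hence $\Lambda=O(n^3)$.

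For the first claim, apply Corollary 1(a) with arbitrarily small fixed $\varepsilon$, and Theorem 3 with depth $m-1$ and $B=\lfloor(n/2)^{1/(m-1)}\rfloor$.

For the second claim, note that $\sqrt m\le\rho_m\le\sqrt m+\frac12$. The upper bound follows from Corollary 1(a) with $\varepsilon=1/2$ and $m=\lceil2\log n/\log N\rceil$, which requires $O(\sqrt N\log^4n)$ imputations. The lower bound follows from Theorem 3 with $B=8N$ and depth $\lfloor\log(n/2)/\log(8N)\rfloor$. If this depth is zero, the bound $\Gamma\ge1$ suffices. ∎

### 6.2. Gaussian Kernel

The same exponents are necessary for the ridge regression learner of Section 5, with a factor of the same order $\sqrt m$.

**Theorem 4.** *There is a ridge regression problem in dimension $m+1$ with Gaussian kernel, regularizer $Q^{sq}$, interval-valued missing entries, and at most $4B^m$ examples such that, for all $N\ge1$,*
$$J_N\ge(1-4N/B)\sqrt{(m+2)/2}\;J^* .$$

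*Proof.* Let $k(x,x')=\exp(-\|x-x'\|^2/2)$ and $\eta=\gamma=B^{-m-1}$. The construction has a spacing parameter $D$. All limits refer to $D\to\infty$ with $B$ and $m$ fixed.

Identify a node of depth $j$ with a word $\nu\in\{1,\dots,B\}^j$, and put $o_\nu=(D\nu,0,\dots,0)\in\mathbb R^{m+1}$. Each node contributes two examples. One is the complete instance $o_\nu$. The other has the prior guess $o_\nu$; its first $j$ attributes are observed, and the rest range over $[0,DB]$.

We define the targets as the predictions of the following ensemble. Let $P=1/\sqrt{2(m+2)}$. For each leaf $s$, put $z_s=(Ds,D)$ and take a member of weight $PB^{-m}$ with the function
$$\frac1{P(m+2)}\sum_{\nu:\ s\text{ below }\nu}\big(\phi(z_s)-\phi(o_\nu)\big).$$
It imputes $z_s$ for the $m+1$ nodes in this sum, and defaults elsewhere. A last member of weight $1-P$ has the zero function and imputes only defaults.

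The features of the points $z_s$ and $o_\nu$ become orthonormal in the limit. The energy thus tends to $(m+1)/(P(m+2))$, and the cost tends to $2P(m+1)$. Since the loss is zero,
$$J^*\le2\eta(m+1)\sqrt{2/(m+2)}+o(1). \tag{8}$$
By (1), the two targets of a node $\nu$ of depth $j$ differ by its shift, which is $t_\nu=B^{-j}+o(1)$.

Now take any ensemble $(w_r,f_r,\omega^r)_r$ of mass one with at most $N<B/4$ members. Write $\omega_\nu^r$ for the imputed row of node $\nu$. Call a node $\nu$ of depth $j$ *clean* if every imputed row of every node of smaller depth differs from $o_\nu$ by at least $D/2$ in one of the first $j$ attributes. A single row can violate this for at most one node of depth $j$. So, as before, at least $(1-2N/B)B^j$ nodes of depth $j$ are clean. For distinct clean nodes, the sets $\{\omega^r_\nu,o_\nu\}$ and $\{\omega^r_{\nu'},o_{\nu'}\}$ are at distance at least $D/2$.

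Put $v^r_\nu=\phi(\omega^r_\nu)-\phi(o_\nu)$ and $d^r_\nu=\min(1,\|\omega^r_\nu-o_\nu\|)$, so that $\|v^r_\nu\|^2\ge (d^r_\nu)^2/2$. The inner product $\langle v^r_\nu,v^r_{\nu'}\rangle$ is a double difference of the Gaussian. Write a difference over a segment of length at most one as the integral of a derivative, and bound a longer one by its two terms. For distinct clean nodes this gives
$$|\langle v^r_\nu,v^r_{\nu'}\rangle|\le4\chi\, d^r_\nu d^r_{\nu'}\le8\chi\|v^r_\nu\|\|v^r_{\nu'}\|,$$
where $\chi=o(1)$ bounds the Gaussian and its first two derivatives outside the ball of radius $D/2-2$.

For each $r$, the nonzero vectors $v^r_\nu$ of clean nodes, once normalized, thus have a Gram matrix of norm at most $1+8n\chi$. Consequently,
$$\|f_r\|^2+\sum_{\nu\text{ clean}}\|v_\nu^r\|^2\ \ge\ \frac{2}{1+8n\chi}\sum_{\nu\text{ clean}}|\langle f_r,v^r_\nu\rangle| .$$
Averaging over $r$ shows that the two regularizers contribute at least $2\eta'\sum_{\nu\text{ clean}}|S_\nu|$, where $\eta'=\eta/(1+8n\chi)$.

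The two examples of $\nu$ incur a loss of at least $(t_\nu-S_\nu)^2/2$. Each clean node of depth $j$ therefore contributes at least
$$\tfrac12(t_\nu-S_\nu)^2+2\eta'|S_\nu|\ge2\eta't_\nu-2\eta'^2\ge(1-1/B)\,2\eta B^{-j}-o(1).$$
The error term does not depend on the ensemble. Summing gives $J_N\ge(1-3N/B)\,2\eta(m+1)-o(1)$. Together with (8), this proves the claim for large $D$. ∎

For $m=1$, Theorem 4 shows that a factor below $\sqrt{3/2}$ can require $\Omega(n)$ imputations, even with only two attributes.

## 7. Conclusion

Exact optimality in joint learning of predictor and imputations requires $n+1$ imputations in the worst case. For row-wise problems, about $n^{1/m}$ imputations achieve the factor $(1+\sqrt{4m-3})/2$, and neither the exponent nor the factor can be improved. If the penalty on imputations may grow by a logarithmic factor, a polylogarithmic number suffices to retain the regularized empirical risk almost exactly.

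Like the theorem of Dick et al., these are existence results about the training problem. They do not provide an efficient global solver, and they do not bound the change of the decision function on new instances. We have not optimized the logarithmic factors or the powers of $\varepsilon$.

## References

Andoni, A., Do Ba, K., Indyk, P., & Woodruff, D. (2009). Efficient sketches for earth-mover distance, with applications. *IEEE Symposium on Foundations of Computer Science.*

Argyriou, A., Micchelli, C., & Pontil, M. (2005). Learning convex combinations of continuously parameterized basic kernels. *Conference on Learning Theory.*

Clarkson, K. (2010). Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms, 6.*

Clarkson, K., & Woodruff, D. (2015). Sketching for M-estimators: A unified approach to robust regression. *ACM-SIAM Symposium on Discrete Algorithms.*

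Dick, U., Haider, P., & Scheffer, T. (2008). Learning from incomplete data with infinite imputations. *International Conference on Machine Learning.*

Indyk, P., & Woodruff, D. (2005). Optimal approximations of the frequency moments of data streams. *ACM Symposium on Theory of Computing.*

Kang, L., & Xu, M. (2025). Optimal kernel learning for Gaussian process models with high-dimensional input. arXiv:2502.16617.

Li, Y., Woodruff, D., & Yasuda, T. (2021). Exponentially improved dimensionality reduction for $\ell_1$: Subspace embeddings and independence testing. arXiv:2104.12946.

Micchelli, C., & Pontil, M. (2005). Learning the kernel function via regularization. *Journal of Machine Learning Research, 6.*

Micchelli, C., & Pontil, M. (2007). Feature space perspectives for learning the kernel. *Machine Learning, 66.*

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981.*

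Tinarrage, R. (2026). Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854.

Verbin, E., & Zhang, Q. (2012). Rademacher-sketch: A dimensionality-reducing embedding for sum-product norms, with an application to earth-mover distance. *International Colloquium on Automata, Languages, and Programming.*
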